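# A short proof of the Frobenius rate for the multiple testing estimator of sparse correlation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main theorem of Bailey, Pesaran and Smith (2014). Their multiple testing (MT) estimator keeps those sample correlations among $N$ variables, observed over $T$ periods, that are significant at level $p/f(N)$. We work under their assumptions: the sample correlations are normal with the classical means and variances, each row of the population correlation matrix has at most a bounded number $m_N$ of non-zero off-diagonal elements, these are bounded away from zero, and $\ln f(N)/T\to0$. The expected squared Frobenius error is then $O(m_NN/T)$, provided that $f(N)$ grows at least as fast as $N\ln N$. The proof uses one pointwise inequality and one change of variable. The proviso on $f(N)$ is missing from the original statement, although the original proof imposes a condition that implies it, and we show that it is necessary. The original requirement $N/T\to0$ is not needed. We also determine when the rate survives small correlations with a bounded absolute sum, and show that for independent Gaussian observations the upper bound under exact sparseness needs no normal approximation.

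**JEL Classifications:** C13, C58

**Keywords:** Sparse correlation matrices, Multiple testing, Hard thresholding, Frobenius risk

## 1 Introduction

Large correlation matrices are needed in portfolio choice, panel data econometrics and genomics, often when the number of variables, $N$, is comparable to or larger than the number of observations, $T$. The sample correlation matrix is then a poor estimator, since it accumulates an error from each of its $N(N-1)$ off-diagonal elements. If most population correlations are zero, much of this error can be removed by thresholding, as studied by Bickel and Levina (2008), El Karoui (2008) and Cai and Liu (2011).

Bailey, Pesaran and Smith (2014, BPS) take as threshold the critical value $b_N$ of a test of zero correlation at level $p/f(N)$, where $f(N)$ corrects for the number of tests. Their Theorem 1 states that the resulting MT estimator has expected squared Frobenius error $O(m_NN/T)$, where $m_N$ bounds the number of non-zero correlations in a row. This is the order that would obtain if the positions of the zeros were known. Their proof rests on four lemmas and an expansion of the error in truncated normal moments. The journal version, Bailey, Pesaran and Smith (2019), develops the theory for non-Gaussian settings and the spectral norm, and Luger (2024) replaces the normal critical values by resampling. Our subject is the theorem of the 2014 version.

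In this paper we prove that theorem, under the normality and sparseness assumptions of BPS, from two observations. First, thresholding at most doubles the error in a correlation that is at least twice the threshold. Second, the substitution $x=b_N+2u$ bounds the risk at a zero correlation directly by the nominal level of the test. No truncated moment is evaluated and no estimate of Mills' ratio is used. The complete proof occupies Appendices A.1 and A.2.

The printed statement of the theorem needs two corrections.

- It allows any increasing $f$ with $\ln f(N)/T\to0$, whereas its proof ends by requiring $Nb_N\exp(-b_N^2/2)=O(1)$. We show that the rate holds exactly when $f(N)$ grows at least as fast as $N\ln N$. This covers every case admitted by the original proof, and every other case in which the conclusion is true.
- Its sparseness assumption mentions in passing that the zeros may be replaced by elements with a bounded absolute sum, a case that the original proof does not treat. For $f(N)$ growing as above, we show that the rate holds for all such matrices exactly when $T\ln f(N)=O(N^2)$.

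Section 2 sets out the estimator and the assumptions. Section 3 states the results, Section 4 relates the argument to earlier ones, and Section 5 concludes. Proofs are collected in Appendix A.

We write $\|\mathbf A\|_F^2=\sum_{i,j}a_{ij}^2$, $I(\cdot)$ for the indicator function, and $\phi$ and $\Phi$ for the standard normal density and distribution function. Limits are taken along any sequence of pairs $(N,T)$ in which both tend to infinity. The positive constants $c$ and $C$ may change between appearances. Like the constants in $O(\cdot)$, they do not depend on $i$, $j$, $N$ or $T$.

## 2 The multiple testing (MT) estimator: Some preliminaries

Let $\mathbf R=(\rho_{ij})$ be an $N\times N$ population correlation matrix and $\hat{\mathbf R}=(\hat\rho_{ij})$ its sample counterpart from $T$ observations. Fix $p\in(0,1)$ and an increasing function $f$ with $f(N)>p$, and put

$$
\alpha_N=\frac{p}{f(N)},\qquad \ell_N=\ln\frac1{\alpha_N},\qquad b_N=\Phi^{-1}\Big(1-\frac{\alpha_N}{2}\Big).
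$$

Thus $\alpha_N=2\Phi(-b_N)$. Since $f$ is increasing, $b_N$ and $\ell_N$ are bounded away from zero. The MT estimator $\tilde{\mathbf R}_{MT}=(\tilde\rho_{ij})$ has a unit diagonal and

$$
\tilde\rho_{ij}=\hat\rho_{ij}\,I\big(\sqrt T\,|\hat\rho_{ij}|>b_N\big),\qquad i\ne j. \tag{1}
$$

**Assumption 1** *For $T$ sufficiently large and all $i\ne j$, $\hat\rho_{ij}\sim N(\mu_{ij},\omega_{ij}^2)$, where*

$$
\mu_{ij}=\rho_{ij}-\frac{\rho_{ij}(1-\rho_{ij}^2)}{2T}+\frac{G(\rho_{ij})}{T^2},\qquad
\omega_{ij}^2=\frac{(1-\rho_{ij}^2)^2}{T}+\frac{K(\rho_{ij})}{T^2},
$$

*and $G$ and $K$ are bounded uniformly in $\rho_{ij}$ and $T$.*

**Assumption 2** *Each row of $\mathbf R$ has at most $m_N$ non-zero off-diagonal elements, where $m_N\ge1$ is bounded in $N$. These satisfy $|\rho_{ij}|\ge\rho_{\min}$ for a constant $\rho_{\min}>0$.*

These are the assumptions of BPS in the exactly sparse case, without their upper bound $\rho_{\max}<1$. Dependence across the $\hat\rho_{ij}$ is unrestricted. Assumption 1 implies

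$$
E(\hat\rho_{ij}-\rho_{ij})^2=\omega_{ij}^2+(\mu_{ij}-\rho_{ij})^2\le C/T. \tag{2}
$$

## 3 Frobenius risk of the MT estimator

### 3.1 The main theorem

**Theorem 1 (Rate of convergence)** *Suppose that Assumptions 1 and 2 hold and that $\ln f(N)/T\to0$. Then*

$$
E\big\|\tilde{\mathbf R}_{MT}-\mathbf R\big\|_F^2=O\Big(\frac{m_NN}{T}+\frac{N^2\alpha_N\ell_N}{T}\Big). \tag{3}
$$

*In particular, if*

$$
\liminf \frac{f(N)}{N\ln N}>0, \tag{4}
$$

*then*

$$
E\big\|\tilde{\mathbf R}_{MT}-\mathbf R\big\|_F^2=O\Big(\frac{m_NN}{T}\Big). \tag{5}
$$

**Proof.** Given in Appendix A.2. ■

Result (5) is the conclusion of BPS, obtained here without assuming $N/T\to0$. By Markov's inequality it gives $\|\tilde{\mathbf R}_{MT}-\mathbf R\|_F=O_p(\sqrt{m_NN/T})$. The second term in (3) is the cost of false rejections, and its order cannot be improved.

**Theorem 2 (Necessity of the condition on $f$)** *Suppose that Assumptions 1 and 2 hold and that $\ln f(N)/T\to0$. Then, for $N$ and $T$ sufficiently large,*

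$$
E\big\|\tilde{\mathbf R}_{MT}-\mathbf R\big\|_F^2\ge c\,\frac{N^2\alpha_N\ell_N}{T}. \tag{6}
$$

*Consequently (5) holds if and only if (4) does. Moreover, the condition $Nb_N\exp(-b_N^2/2)=O(1)$ used in the proof of BPS implies (4).*

**Proof.** Given in Appendix A.3. ■

The full Bonferroni correction, $f(N)=N(N-1)/2$, therefore attains (5). The row-wise correction, $f(N)=N-1$, has risk of exact order $N\ln N/T$. With $T=N^2$, say, it meets every hypothesis in the printed statement of BPS and violates (5).

### 3.2 Small non-zero correlations

We next allow the zeros in Assumption 2 to be replaced by small elements.

**Assumption 3** *Each row of $\mathbf R$ has at most $m_N$ off-diagonal elements with $|\rho_{ij}|\ge\rho_{\min}$, where $m_N$ and $\rho_{\min}$ are as in Assumption 2. The absolute values of all the other off-diagonal elements of $\mathbf R$ sum to at most $L_N$.*

**Theorem 3 (Approximate sparseness)** *Suppose that Assumption 1 holds and that $\ln f(N)/T\to0$.*

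*(i) Under Assumption 3, (3) holds with the additional term $L_N\sqrt{\ell_N/T}$. Hence (5) holds if (4) holds, $L_N$ is bounded and $T\ell_N=O(N^2)$.*

*(ii) If (4) holds and $T\ell_N/N^2$ is unbounded, then (5) fails for some sequence of positive definite correlation matrices satisfying Assumption 3 with $m_N=L_N=1$.*

**Proof.** Given in Appendix A.3. ■

### 3.3 Gaussian observations

Assumption 1 is an idealisation, since a sample correlation lies in $[-1,1]$. The proof of Theorem 1 uses it only through (2) and an upper bound on the null density. Both are available for actual sample correlations.

**Corollary 1** *Replace Assumption 1 by the condition that $\hat{\mathbf R}$ is the sample correlation matrix of $T$ independent and identically distributed Gaussian vectors with correlation matrix $\mathbf R$. Then Theorem 1 remains true. So does Theorem 2 if, in addition, $[\ln f(N)]^2/T\to0$.*

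**Proof.** Given in Appendix A.3. ■

The failure of (5) for $f(N)=N-1$ and $T=N^2$ is therefore not an artefact of the normal approximation.

## 4 An overview of related arguments

### 4.1 Exact risk calculations

BPS separate the zero from the non-zero correlations, as we do, and then evaluate the risk of each in terms of $\phi$ and $\Phi$. The closest earlier work is the analysis of hard thresholding for a normal mean by Donoho and Johnstone (1994). There the risk at zero, with unit variance and threshold $b$, is $2[b\phi(b)+\Phi(-b)]$. Johnstone and Silverman (2004) give bounds that isolate this term, and Abramovich, Benjamini, Donoho and Johnstone (2006) separate the costs of false discoveries and missed signals. The form of the second term in (3) is thus familiar.

To apply those formulae under Assumption 1, one must restandardise each $\hat\rho_{ij}$, track the perturbed mean and threshold, and convert the result into the level $\alpha_N$ by Mills' ratio. Lemma 1 below replaces all three steps by one substitution, and it does not require exact normality. The substitution is a variant of the textbook shift $x=b+u$ for bounding a normal tail. Doubling the shift leaves a spare Gaussian factor in $u$, which absorbs both the weight $x^2$ and the error in the normal approximation.

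### 4.2 Bounds on the largest sampling error

A second approach works on an event where every sampling error is below a multiple of $\sqrt{\ln N/T}$. Examples are Bickel and Levina (2008), Rigollet and Tsybakov (2012), and Rigollet and Hütter (2023, Theorem 2.11). Our inequality for the non-zero correlations is the case distinction that is standard in such proofs, and we claim no novelty for it.

This approach gives bounds in probability and needs a threshold that exceeds all the noise. It does not yield Theorem 1, which bounds an expectation and covers $f(N)=N\ln N$, where the expected number of false rejections diverges.

## 5 Concluding Remarks

Under Assumptions 1 and 2 and $\ln f(N)/T\to0$, the Frobenius rate of the MT estimator follows from a pointwise inequality and a change of variable. The rate $m_NN/T$ is attained precisely when $f(N)$ grows at least as fast as $N\ln N$, so the row-wise Bonferroni correction loses a logarithmic factor and the full correction does not. The results concern the fixed threshold in (1). Step-down thresholds and heavy-tailed observations are not treated here.

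## Appendix A Mathematical Proofs

Throughout we write $b$, $\alpha$ and $\ell$ for $b_N$, $\alpha_N$ and $\ell_N$, and take $N$ and $T$ sufficiently large.

### A.1 A lemma on near-normal tails

**Lemma 1** *Let $b,\varepsilon\ge0$ satisfy $\varepsilon(1+b^2)\le1/16$, and let $X$ have a density $h$ with $h(x)\le\phi(x)e^{\varepsilon(1+x^2)}$ for all $x$. Then*

$$
E\big[X^2I(|X|>b)\big]\le16(1+b^2)\,\Phi(-b).
$$

**Proof.** Put $x=b+2u$ with $u\ge0$, so that

$$
(b+u)^2+3u^2\le x^2\le2b^2+8u^2 .
$$

The left inequality gives $\phi(x)\le\phi(b+u)e^{-3u^2/2}$, and the right one gives $\varepsilon(1+x^2)\le1/8+u^2/2$. Since $u^2e^{-u^2}\le1/e$,

$$
x^2h(\pm x)\le e^{1/8}(2b^2+8u^2)e^{-u^2}\phi(b+u)\le4(1+b^2)\,\phi(b+u).
$$

Integrate over $u\ge0$, with $dx=2\,du$, and add the two tails. ■

### A.2 Proof of the main theorem

**Proof of Theorem 1.** Since $\phi(b+u)\le e^{-b^2/2}\phi(u)$ for $u\ge0$, integration gives $\alpha\le e^{-b^2/2}$. Hence

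$$
b^2\le2\ell=o(T). \tag{A.1}
$$

Suppose that $\rho_{ij}\neq0$. By (A.1), $b/\sqrt T\le\rho_{\min}/2$. So either $\tilde\rho_{ij}=\hat\rho_{ij}$, or else $\tilde\rho_{ij}=0$ and $|\hat\rho_{ij}|\le|\rho_{ij}|/2$. In both cases $|\tilde\rho_{ij}-\rho_{ij}|\le2|\hat\rho_{ij}-\rho_{ij}|$, and (2) gives

$$
E(\tilde\rho_{ij}-\rho_{ij})^2\le C/T. \tag{A.2}
$$

Suppose that $\rho_{ij}=0$. Then $X=\sqrt T\hat\rho_{ij}$ is normal with mean $a=O(1/T)$ and variance $s^2=1+O(1/T)$. Its density $h$ satisfies

$$
\Big|\ln\frac{h(x)}{\phi(x)}\Big|=\Big|\frac{x^2}{2}-\frac{(x-a)^2}{2s^2}-\ln s\Big|\le\frac CT(1+x^2), \tag{A.3}
$$

because all three coefficients of the quadratic are $O(1/T)$. By (A.1), Lemma 1 applies with $\varepsilon=C/T$, and

$$
E\tilde\rho_{ij}^2=\frac1TE\big[X^2I(|X|>b)\big]\le\frac{8(1+b^2)\alpha}{T}\le\frac{C\alpha\ell}{T}. \tag{A.4}
$$

Summing (A.2) over at most $m_NN$ elements and (A.4) over at most $N^2$ elements gives (3). Finally, $\ln(y/p)/y$ decreases for large $y$, so $f(N)\ge cN\ln N$ implies $\alpha\ell=O(1/N)$. This gives (5). ■

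### A.3 Proofs of the remaining results

**Proof of Theorem 2.** Let $\rho_{ij}=0$, with $X$ and $h$ as above. By (A.1) and (A.3),

$$
h(x)\ge\phi(x)/2\quad\text{for }|x|\le b+1. \tag{A.5}
$$

Since $\phi(z+1)\le e^{-1/2}\phi(z)$ for $z\ge0$, it follows that

$$
P(|X|>b)\ge\Phi(-b)-\Phi(-b-1)\ge(1-e^{-1/2})\Phi(-b)\ge\alpha/6 .
$$

Hence $E\tilde\rho_{ij}^2\ge b^2\alpha/(6T)$. Also $\alpha\ge2\phi(b+1)$, and $b$ is bounded away from zero, so

$$
\ell\le Cb^2. \tag{A.6}
$$

There are at least $N(N-1-m_N)\ge N^2/2$ zero elements, which proves (6).

If (5) holds, then (6) and the boundedness of $m_N$ give $N\alpha\ell=O(1)$, that is, $f(N)\ge cN\ell$. As $\ell$ is bounded away from zero, $f(N)\ge cN$. Therefore $\ell\ge\frac12\ln N$, and substituting back gives (4). The converse is in Theorem 1.

For the last assertion, the bound $\Phi(-b)\le\int_b^\infty(x/b)\phi(x)\,dx=\phi(b)/b$ and (A.6) give $N\alpha\ell\le CNb\,e^{-b^2/2}$. So the condition of BPS implies $N\alpha\ell=O(1)$, and hence (4). ■

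**Proof of Theorem 3.** (i) The elements with $|\rho_{ij}|\ge\rho_{\min}$ satisfy (A.2). For any other element put $\theta=\sqrt T\rho_{ij}$ and $Y=\sqrt T(\hat\rho_{ij}-\rho_{ij})$. Then $EY^2\le C$ by (2), and

$$
T(\tilde\rho_{ij}-\rho_{ij})^2=\theta^2I(|\theta+Y|\le b)+Y^2I(|\theta+Y|>b).
$$

The first term is at most $|\theta|(b+|Y|)$, so its expectation is at most $Cb|\theta|$. If $|\theta|>1$, the second term has expectation at most $EY^2\le C|\theta|$.

If $|\theta|\le1$, then $Y$ is normal with mean $O(1/T)$ and variance $1+O(1/T)$. Its density $h$ therefore satisfies (A.3), and $y^2h(y)\le C$. The event $|\theta+Y|>b$ requires either $|Y|>b$ or $b-|\theta|<|Y|\le b$, and the latter confines $Y$ to a set of length at most $2|\theta|$. By Lemma 1, the second term has expectation at most $8(1+b^2)\alpha+C|\theta|$.

Using (A.1), we have in all cases

$$
E(\tilde\rho_{ij}-\rho_{ij})^2\le C\Big(\frac{\alpha\ell}{T}+|\rho_{ij}|\sqrt{\frac{\ell}{T}}\Big).
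$$

Summing gives the stated bound. Its additional term is $O(N/T)$ when $L_N$ is bounded and $T\ell=O(N^2)$.

(ii) Put $\tau=b/\sqrt T$. Then $\tau\to0$ by (A.1), and $b\to\infty$ by (4). Start from the block diagonal correlation matrix whose $2\times2$ blocks have off-diagonal element $1/2$, with one $1\times1$ block if $N$ is odd. Among the remaining pairs $i<j$ choose

$$
k=\big\lfloor\min\{1/(4\tau),\,N^2/4\}\big\rfloor
$$

pairs, and for these set $\rho_{ij}=\rho_{ji}=\tau/2$. The new elements sum to $k\tau\le1/4$. The matrix is thus strictly diagonally dominant, hence positive definite, and it satisfies Assumption 3 with $m_N=L_N=1$ and $\rho_{\min}=1/2$.

By (2) and Markov's inequality, each new element is retained with probability at most $C/(T\tau^2)=C/b^2\to0$. Each therefore contributes at least $\tau^2/8$ to the risk, and

$$
\frac TN\,E\big\|\tilde{\mathbf R}_{MT}-\mathbf R\big\|_F^2\ge\frac{Tk\tau^2}{4N}\ge c\min\Big\{\frac{b\sqrt T}{N},\,Nb^2\Big\}.
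$$

By (A.6), the right side is unbounded whenever $T\ell/N^2$ is. ■

**Proof of Corollary 1.** For Theorem 1 it suffices to verify (2) and the density bound in Lemma 1.

Rescale the variables to unit variance, and let $s_{ij}$ be the unbiased sample covariances. These have mean $\rho_{ij}$ and variance $(1+\rho_{ij}^2)/(T-1)$. We have

$$
\hat\rho_{ij}-\rho_{ij}=(s_{ij}-\rho_{ij})+\hat\rho_{ij}\big(1-\sqrt{s_{ii}s_{jj}}\big).
$$

Since $|\hat\rho_{ij}|\le1$ and $\sqrt{s_{ii}s_{jj}}$ lies between $s_{ii}$ and $s_{jj}$,

$$
|\hat\rho_{ij}-\rho_{ij}|\le|s_{ij}-\rho_{ij}|+|s_{ii}-1|+|s_{jj}-1|.
$$

Hence $E(\hat\rho_{ij}-\rho_{ij})^2\le18/(T-1)$, which is (2).

When $\rho_{ij}=0$, the classical null distribution of the sample correlation (Fisher (1915); Anderson (2003, Section 4.2)) gives $X=\sqrt T\hat\rho_{ij}$ the density

$$
h(x)=\frac{\gamma_T}{\sqrt{2\pi}}\Big(1-\frac{x^2}{T}\Big)^{(T-4)/2}I(x^2<T),\qquad
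\gamma_T=\sqrt{\frac2T}\;\frac{\Gamma\big((T-1)/2\big)}{\Gamma\big((T-2)/2\big)}.
$$

The Cauchy–Schwarz inequality gives $\Gamma(v+1/2)^2\le\Gamma(v)\Gamma(v+1)=v\Gamma(v)^2$, so $\gamma_T\le1$. Using $1-y\le e^{-y}$, we obtain $h(x)\le\phi(x)e^{2x^2/T}$. Lemma 1 thus applies with $\varepsilon=2/T$.

For Theorem 2 it remains to verify (A.5). The additional condition and (A.1) give $(b+1)^4/T\to0$. Since $\ln(1-y)\ge-y-y^2$ on $[0,1/2]$, we have $h(x)\ge\gamma_T\phi(x)e^{-x^4/(2T)}$ for $|x|\le b+1$. Stirling's formula gives $\gamma_T\to1$, and (A.5) follows. ■
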